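# Viscosity Methods for the Lexicographic Ky Fan Inequality Converge Strongly for All Admissible Parameters Exactly When the Lower-Level Flow Converges Weakly

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the projected subgradient viscosity algorithm for a solvable lexicographic Ky Fan inequality in a real Hilbert space. The upper level is strongly monotone, and convex and lower semicontinuous in its second variable. The lower level is a maximal monotone variational inequality. The operator values and subgradients used are bounded on bounded sets. We prove that the algorithm converges strongly to the solution for every such upper level and all parameters with $\sum\lambda_k^2<\infty$, $\alpha_k\to0$, $\sum\alpha_k\lambda_k=\infty$ if and only if every trajectory of the unregularized lower-level flow converges weakly. Paramonotonicity implies this condition, so neither weak closedness nor Lipschitz continuity is needed. For a nonexpansive mapping with a fixed point, we obtain the same characterization for the Halpern and viscosity iterations, and an exact spectral criterion for each individual parameter sequence. The proofs rest on a linearization theorem that is uniform over all orbits from a bounded set. It also gives a nonlinear Blum–Hanson theorem.

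**Keywords** Ky Fan inequalities · Variational inequalities · Paramonotonicity · Viscosity · Halpern iteration · Nonexpansive semigroups

**Mathematics Subject Classification (2020)** 47H09 · 47H20 · 47J25 · 65K15

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, let $g:C\times C\to\mathbb R$, and let $F:C\rightrightarrows\mathcal H$ be monotone. The *lexicographic Ky Fan inequality* $LKF(g,F,C)$ is the problem

$$\text{find } x^*\in \mathrm{Sol}(F,C)\ \text{ such that }\ g(x^*,x)\ge0\quad\forall x\in \mathrm{Sol}(F,C).$$

Here $\mathrm{Sol}(F,C)$ consists of the points $z\in C$ for which some $v\in F(z)$ satisfies $\langle v,y-z\rangle\ge0$ for all $y\in C$. Three special cases are worth keeping in mind.

1. *Bilevel variational inequalities.* These correspond to $g(x,y)=\langle G(x),y-x\rangle$.
2. *Minimum-norm problems.* For $g_p(x,y):=\langle x-p,y-x\rangle$, the solution is the point of $\mathrm{Sol}(F,C)$ nearest to $p$.
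3. *Hierarchical fixed point problems.* Here $F=I-T$ and $g(x,y)=\langle x-f(x),y-x\rangle$, where $T:C\to C$ is nonexpansive and $f:C\to C$ is a contraction.

Extending a method of Maingé [18], Anh, Thuy and Anh [2] proposed the iteration

$$x^{k+1}=\mathrm{Pr}_C\Big(x^k-\frac{\lambda_k\,d^k}{\max\{\mu,\|d^k\|\}}\Big),\qquad d^k\in F(x^k)+\alpha_k\,\partial_2g(x^k,x^k).\tag{1}$$

They proved strong convergence when $g$ is strongly monotone and $F$ is single-valued, paramonotone, Lipschitz continuous and weakly closed. Their parameters are subject only to

$$\sum_k\lambda_k^2<\infty,\qquad\alpha_k\to0,\qquad\sum_k\alpha_k\lambda_k=\infty.\tag{2}$$

We call such parameters *admissible*. The sequence $\{\alpha_k\}$ may oscillate freely and may vanish over long stretches. The question is which lower levels allow this freedom.

The same question arises for the iteration of Halpern [14] (constant $f$) and Moudafi [19],

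$$x^{k+1}=\alpha_kf(x^k)+(1-\alpha_k)Tx^k,\qquad\alpha_k\in[0,1],\quad\alpha_k\to0,\quad\sum_k\alpha_k=\infty.\tag{3}$$

Known results restrict either the parameters or the operator. Wittmann [25] assumes that $\{\alpha_k\}$ has bounded variation. Recent complexity results for monotone lower levels [4, 11] use extragradient steps and specific parameter sequences. For arbitrary parameters in (3), Halpern's iteration converges when $T$ is averaged [8, 24] or strongly nonexpansive [23]. In continuous time, Cominetti, Peypouquet and Sorin [9] treat arbitrary slowly vanishing parameters for subdifferentials, and parameters of bounded variation for maximal monotone operators. They also show that convergence can fail when both restrictions are removed. The weak closedness in [2, 18] serves to verify a form of Bruck's demipositivity [6], which identifies weak cluster points as solutions.

The purpose of this paper is to determine exactly which operators allow all admissible parameters. Under the assumptions of Section 2 we prove the following.

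- Scheme (1) converges strongly to the solution for all upper levels and all admissible parameters if and only if every trajectory of $-\dot y\in F(y)+N_C(y)$ converges weakly. This holds whenever $F$ is paramonotone (Theorem 3).
- If $T$ has a fixed point, scheme (3) converges strongly to the solution for all $f$ and all $\{\alpha_k\}$ if and only if $\{T^kx\}$ converges weakly for every $x$. For one given sequence $\{\alpha_k\}$, it converges for all $f$ if and only if the sequence averages out a linear orthogonal group attached to $T$ (Theorem 4). Theorem 2 is the counterpart for (1).
- If all orbits of such a $T$ converge weakly, then the orbits from a bounded set spend a uniformly bounded number of steps outside any given weakly open neighborhood of the fixed point set (Corollary 1).

For linear $T$, the last statement is a dual form of the Blum–Hanson theorem [3] for Hilbert space contractions [1, 16].

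The orthogonal group has its predecessors in Foguel's decomposition of a linear contraction [12], in the theorem of Dafermos and Slemrod on precompact orbits [10], and in Bruck's study of the weak cluster points of an orbit [7]. However, information about one orbit at a time does not suffice here. The regularization terms are not summable, so the iterates drift from orbit to orbit. Our main tool, Theorem 1, therefore describes all orbits from a bounded set at once. Tested against a vector in the space of the group, each orbit is close to a concatenation of linear orbits, and the number of pieces is bounded independently of the orbit. No norm compactness or weak continuity is assumed.

Section 2 contains the assumptions and auxiliary lemmas. Section 3 proves the convergence results, and Section 4 gives examples.

## 2 Preliminaries

We write $\mathrm{Pr}_C$ for the metric projection, $N_C$ for the normal cone, and

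$$\partial_2g(x,x)=\{w\in\mathcal H:\ g(x,y)\ge\langle w,y-x\rangle\ \ \forall y\in C\}.$$

A monotone mapping $F$ is *paramonotone* if $v\in F(x)$, $v'\in F(x')$ and $\langle v-v',x-x'\rangle=0$ imply $v\in F(x')$ and $v'\in F(x)$. We use the following assumptions.

- **(A₁)** There is $\rho>0$ with $g(x,y)+g(y,x)\le-\rho\|x-y\|^2$ on $C\times C$. For each $x\in C$, $g(x,x)=0$ and $g(x,\cdot)$ is convex and lower semicontinuous. Subgradients are taken from a mapping $G$ that is bounded on bounded sets and satisfies $\emptyset\ne G(x)\subset\partial_2g(x,x)$.
- **(A₂)** $F$ has nonempty values and is bounded on bounded sets, $A:=F+N_C$ is maximal monotone, and $\mathrm{Sol}(F,C)=A^{-1}(0)$ is nonempty.
- **(A₃)** Problem $LKF(g,F,C)$ has a solution $x^*$.
- **(A₄)** $\mu>0$, $\lambda_k>0$, $\alpha_k\ge0$, and (2) holds.

The solution is unique by (A₁). The operator $A$ is maximal monotone whenever $F$ is single-valued, monotone and continuous [22]. Boundedness of the chosen subgradients is also used in [2]. We state it explicitly because $\partial_2g(x,x)$ is stable under the addition of normal vectors.

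**Lemma 1** [5, Chap. III] *Assume (A₂). For each $x\in C$ there is a unique Lipschitz function $y:[0,\infty)\to C$ such that $y(0)=x$ and*

$$-\dot y(t)\in A(y(t))\quad\text{for a.e. }t.\tag{4}$$

*It satisfies $\|\dot y(t)\|\le\|v\|$ a.e. for every $v\in A(x)$. The mappings $S(t)x:=y(t)$ are nonexpansive and form a semigroup whose common fixed point set is $A^{-1}(0)$.*

We treat discrete and continuous time together. Let $\mathbb T$ be $\mathbb Z$ or $\mathbb R$, and let $\mathbb T_+=\mathbb T\cap[0,\infty)$. From now on, a *semigroup* is a family of nonexpansive mappings $S(t):C\to C$, $t\in\mathbb T_+$, with three properties:

- $S(0)=I$ and $S(t+s)=S(t)S(s)$;
- the closed convex set $Z$ of common fixed points is nonempty;
- the *orbits* $t\mapsto S(t)x$ starting in a bounded set have a common Lipschitz constant.

The flow of Lemma 1 is a semigroup. So are the powers of a nonexpansive mapping $T:C\to C$ with a fixed point. After a translation we may assume $0\in Z$. Then $C_R:=\{x\in C:\|x\|\le R\}$ is invariant and weakly compact.

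An orbit $x(\cdot)$ *visits* a set $W$ *$n$ times* if $x(a_j)\in W$ at times $a_1<\dots<a_n$ whose gaps are at least $1$. A point $p\in C$ is *persistent* if there is $R>0$ such that, for every weak neighborhood $W$ of $p$ and every $n$, some orbit in $C_R$ visits $W$ $n$ times. The orbit may depend on $W$ and $n$. By discarding visits, the gaps can be made as large as we wish.

Let $P$ be the set of persistent points. It contains $Z$ and the weak cluster points, as $t\to\infty$, of all orbits. Put

$$h_p:=p-\mathrm{Pr}_Z(p),\qquad\mathcal M:=\overline{\operatorname{span}}\{h_p:p\in P\}.$$

These objects do not depend on which point of $Z$ is the origin.

**Lemma 2** (Opial [20]; see also [21]) *An orbit whose weak cluster points all lie in $Z$ converges weakly.*

The next lemma is classical.

**Lemma 3** *Let a nonexpansive mapping $T:C\to C$ agree on $D\subset C$ with a linear isometry $U$ defined on $\overline{\operatorname{span}}\,D$. Then $T=U$ on $\overline{\operatorname{co}}\,D$.*

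*Proof* For a convex combination $y=\sum\theta_jp_j$ of points of $D$,

$$\|Ty-Uy\|^2+\sum\theta_j\|y-p_j\|^2=\sum\theta_j\|Ty-Up_j\|^2\le\sum\theta_j\|y-p_j\|^2.$$

So $Ty=Uy$, and continuity finishes the proof. □

**Lemma 4** *Let $K$ be weakly closed and disjoint from $P$. For each $R$ there is $N$ such that no orbit in $C_R$ visits $K$ more than $N$ times. The times at which such an orbit lies in $K$ can be covered by $N$ intervals of length $2$.*

*Proof* Each point of $K\cap C_R$ has a weak neighborhood to which the orbits in $C_R$ pay a bounded number of visits. Finitely many of these neighborhoods cover $K\cap C_R$. For the second assertion, center the intervals at a largest family of visiting times. □

The last lemma is a uniform version of Dini's theorem. It rests on Grothendieck's double limit property [13], quantified with the Hilbert matrix as in Kwapień and Pełczyński [17].

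**Lemma 5** *For all $r,\varepsilon>0$ there is $N$ with the following property. Let a set $E$ and a curve $\Gamma(t)$, $t\in\mathbb T_+$, lie in the ball of radius $r$ about the origin of a real Hilbert space. Suppose that $\langle\Gamma(\cdot),e\rangle$ is nondecreasing for every $e\in E$. Then there are at most $N$ nonoverlapping intervals $[a,b]$ with $\sup_{e\in E}\langle\Gamma(b)-\Gamma(a),e\rangle>\varepsilon$.*

*Proof* Let $a_1<b_1\le a_2<\dots\le a_n<b_n$ and $e_j\in E$ satisfy $\langle\Gamma(b_j)-\Gamma(a_j),e_j\rangle>\varepsilon$. The numbers $c_j=\langle\Gamma(a_j),e_j\rangle$ lie in $[-r^2,r^2]$, which is covered by $\lceil4r^2/\varepsilon\rceil$ intervals of length $\varepsilon/2$. It suffices to bound $n$ when all $c_j$ lie in one of them. In that case, for $k>j$,

$$\langle\Gamma(a_k),e_j\rangle-\langle\Gamma(a_j),e_k\rangle\ge(c_j+\varepsilon)-c_k\ge\varepsilon/2.$$

Hilbert's inequality [15] states that $|\sum_{j\ne k}\xi_k\zeta_j/(k-j)|\le\pi\|\xi\|_2\|\zeta\|_2$. Apply it to each coordinate in an orthonormal basis and use the Cauchy–Schwarz inequality. This gives

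$$\pi nr^2\ge\sum_{j\ne k}\frac{\langle\Gamma(a_k),e_j\rangle}{k-j}\ge\frac\varepsilon2\sum_{d=1}^n\frac{n-d}{d}\ge\frac\varepsilon2\,n(\ln n-1).$$

Hence $\ln n\le1+2\pi r^2/\varepsilon$. □

## 3 Convergence Results

The following is the algorithm of [2], written for a set-valued $F$.

**Algorithm 1**

*Initialization.* Choose $x^0\in C$, $\mu$, $\{\lambda_k\}$ and $\{\alpha_k\}$. Set $k=0$.

*Step 1.* Choose $v^k\in F(x^k)$ and $w^k\in G(x^k)$.

*Step 2.* Put $d^k=v^k+\alpha_kw^k$, $\eta_k=\max\{\mu,\|d^k\|\}$ and $x^{k+1}=\mathrm{Pr}_C(x^k-\lambda_kd^k/\eta_k)$. Increase $k$ by one and return to Step 1.

With a run of the algorithm we associate

$$\gamma_k=\lambda_k/\eta_k,\qquad\beta_k=\alpha_k\gamma_k,\qquad t_k=\sum_{j<k}\gamma_j.\tag{5}$$

We first compare the run with the flow (4), in the spirit of the estimates surveyed in [21].

**Lemma 6** *Assume (A₁)–(A₃). Let $\mu>0$, $\lambda_k>0$ and $\sum\lambda_k^2<\infty$, and let $\{\alpha_k\}$ be nonnegative and bounded. Put $r_k=\|x^k-x^*\|$. Then:*

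(i) $r_{k+1}^2\le r_k^2-2\beta_k\big(\rho r_k^2+g(x^*,x^k)\big)+\lambda_k^2$.

(ii) *The sequences $\{x^k\}$, $\{v^k\}$, $\{w^k\}$ and $\{\eta_k\}$ are bounded.*

(iii) *For each $L$ there is $c$ such that, for all $k$, every $L$-Lipschitz solution $y$ of (4) on $[t_k,t_{k+1}]$ satisfies*

$$\|x^{k+1}-y(t_{k+1})\|^2\le\|x^k-y(t_k)\|^2-2\beta_k\langle w^k,x^k-y(t_k)\rangle+c\lambda_k^2.\tag{6}$$

*Proof* (i) Since $\mathrm{Pr}_C$ is nonexpansive and $\gamma_k\|d^k\|\le\lambda_k$,

$$r_{k+1}^2\le r_k^2-2\gamma_k\langle d^k,x^k-x^*\rangle+\lambda_k^2.$$

Monotonicity of $A$ gives $\langle v^k,x^k-x^*\rangle\ge0$. By (A₁), $\langle w^k,x^k-x^*\rangle\ge-g(x^k,x^*)\ge\rho r_k^2+g(x^*,x^k)$.

(ii) Fix $w^*\in G(x^*)$, so that $g(x^*,x^k)\ge-\|w^*\|r_k$. If $r_k\ge\|w^*\|/\rho$, then $r_{k+1}^2\le r_k^2+\lambda_k^2$ by (i). In every case $r_{k+1}\le r_k+\lambda_k$. By induction,

$$r_k^2\le\max\Big\{r_0,\ \|w^*\|/\rho+\sup_j\lambda_j\Big\}^2+\sum_{j<k}\lambda_j^2.$$

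The other sequences are then bounded by (A₁) and (A₂).

(iii) Write $y_k=y(t_k)$. We have $\|x^{k+1}-y_{k+1}\|\le\|x^k-\gamma_kd^k-y_{k+1}\|$. The square of the right side is at most

$$\|x^k-y_k\|^2-2\beta_k\langle w^k,x^k-y_k\rangle-2\int_{t_k}^{t_{k+1}}\langle v^k+\dot y(t),x^k-y_k\rangle\,dt+\gamma_k^2(\|d^k\|+L)^2.$$

Monotonicity gives $\langle v^k+\dot y(t),x^k-y(t)\rangle\ge0$ a.e. So the integrand is at least $-(\|v^k\|+L)L\gamma_k$. Now use (ii) and $\gamma_k\le\lambda_k/\mu$. □

The next theorem is the main tool. Its essential feature is that $N$ in part (ii) does not depend on the orbit.

**Theorem 1** *Let $S$ be a semigroup with $0\in Z$, and let $\mathcal L=\overline{\operatorname{span}}\,P$.*

(i) *There is a strongly continuous group $U(t)$, $t\in\mathbb T$, of orthogonal operators on $\mathcal L$ such that $U(t)P=P$, and $S(t)=U(t)$ on $\overline{\operatorname{co}}\,P$ for $t\ge0$. The space $\mathcal M$ is the orthogonal complement in $\mathcal L$ of the fixed vectors of $U$, and $\overline{\operatorname{co}}\,P\cap\mathcal M^\perp=Z$.*

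(ii) *For all $R,\varepsilon>0$ and $h\in\mathcal L$ there is $N$ with the following property. For every orbit $x(\cdot)$ in $C_R$, there are a partition of $\mathbb T_+$ into at most $N$ intervals $I$ and vectors $y_I\in\mathcal L$ with $\|y_I\|\le R$ such that*

$$|\langle x(t)-U(t)y_I,h\rangle|\le\varepsilon\qquad\forall t\in I.$$

(iii) *If $p\in P\setminus Z$, then $\limsup_{t\to\infty}|\langle U(t)h_p,h_p\rangle|>0$. All orbits converge weakly if and only if $P=Z$, that is, $\mathcal M=\{0\}$.*

*Proof* Call $u:\mathbb T\to C$ a *test curve* if it has the following two properties.

- **(T₁)** $u(t)=BV(t)e$, where $V$ is a group of orthogonal operators on a Hilbert space $\mathcal K$, $e\in\mathcal K$, and $B:\mathcal K\to\mathcal H$ is bounded and linear.
- **(T₂)** For every orbit $x(\cdot)$ and $m\in\mathbb T$, the function $t\mapsto\langle x(t),u(t+m)\rangle-\frac12\|x(t)\|^2$ is nondecreasing on $\mathbb T_+$.

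For a test curve $u$ and an orbit $x$, set

$$\Delta_u(x;a,b)=\sup_{m\in\mathbb T}\big|\langle x(b),u(b+m)\rangle-\langle x(a),u(a+m)\rangle\big|.$$

The proof consists of six claims.

**Claim 1** Given a test curve $u$ and $R,\varepsilon>0$, the number of nonoverlapping intervals $[a,b]$ with $\Delta_u(x;a,b)>\varepsilon$ is bounded uniformly over the orbits $x$ in $C_R$.

In $\mathcal K\times\mathbb R$, put

$$\Gamma(t)=\big(V(-t)B^*x(t),\,-\tfrac12\|x(t)\|^2\big),\qquad E=\{(V(m)e,1):m\in\mathbb T\}.$$

The inner product of $\Gamma(t)$ with $(V(m)e,1)$ is the function in (T₂). Thus Lemma 5 applies, with $r$ depending only on $u$ and $R$. Moreover,

$$\Delta_u(x;a,b)\le\sup_{e'\in E}\langle\Gamma(b)-\Gamma(a),e'\rangle+\tfrac12\big(\|x(a)\|^2-\|x(b)\|^2\big).$$

Lemma 5 bounds the number of intervals on which the first term exceeds $\varepsilon/2$. Since $\|x(\cdot)\|$ is nonincreasing, the second term exceeds $\varepsilon/2$ on at most $R^2/\varepsilon$ of them.

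**Claim 2** For every $p\in P$ there are $R>0$ and a test curve $u_p$ with $u_p(0)=p$ and the following return property.

- **(T₃)** Let $\Theta\subset\mathbb T$ be finite, let $W_s$ be a weakly open neighborhood of $u_p(s)$ for $s\in\Theta$, and let $n\ge1$. Then there are an orbit $x$ in $C_R$ and times $a_1<\dots<a_n$, with gaps at least $n$, such that $a_j+s\ge0$ and $x(a_j+s)\in W_s$ for all $j$ and all $s\in\Theta$.

Take $R$ from the definition of persistence. Let $d_1,d_2,\dots$ enumerate the positive rational elements of $\mathbb T$. For an orbit $x$ in $C_R$, every term of

$$\Phi_x(t)=\|x(t)\|^2+\sum_{q\ge1}2^{-q}\|x(t+d_q)-x(t)\|^2$$

is nonincreasing in $t$, and $0\le\Phi_x\le5R^2$.

Consider pairs $i=(W,n)$, where $W$ is a weak neighborhood of $p$ and $n\ge1$. For each pair, put $J=\lceil5R^2n\rceil$ and choose an orbit $x_i$ in $C_R$ that visits $W$ at $(n+2)J$ times with gaps at least $n$. Split these times into $J$ groups of $n+2$ consecutive ones. For one group, say $a_{i,0}<\dots<a_{i,n+1}$, we have

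$$\Phi_{x_i}(a_{i,0})-\Phi_{x_i}(a_{i,n+1})\le1/n.\tag{7}$$

Direct the pairs by shrinking $W$ and increasing $n$. Let $\lim_i$ denote the limit along an ultrafilter containing all tails of this directed set.

For $l\ge1$ and $t\in\mathbb T$, put $x_{i,l}(t)=x_i(a_{i,l}+t)$. Once $n\ge\max\{l,|t|\}$, this is defined and $a_{i,l}+t\in[a_{i,0},a_{i,n+1}]$. By (7), the limits

$$\lim_i\|x_{i,l}(t)\|\qquad\text{and}\qquad\lim_i\|x_{i,l}(t+d)-x_{i,l}(t)\|$$

are independent of $l$ and $t$ when $d$ is one of the $d_q$. The common Lipschitz constant extends this to all $d\in\mathbb T_+$. By polarization,

$$\lim_i\langle x_{i,l}(t),x_{i,l}(t')\rangle=\kappa(t-t')$$

for a positive definite function $\kappa$ independent of $l$. The Hilbert space $\mathcal K$ generated by this kernel carries an orthogonal shift group $V$. It contains a vector $e$ such that $\langle V(t)e,e\rangle=\kappa(t)$ and the vectors $V(t)e$ span a dense subspace.

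Let $u^l(t)$ be the weak limit of $x_{i,l}(t)$ in $i$. Let $u_p(t)$ be the weak limit of $u^l(t)$ along a fixed free ultrafilter on the integers $l\ge1$. These points lie in $C_R$, and $u^l(0)=u_p(0)=p$.

Weak lower semicontinuity of the norm gives, for all finite sums,

$$\Big\|\sum_jc_ju_p(s_j)\Big\|\le\Big\|\sum_jc_jV(s_j)e\Big\|.$$

So $V(t)e\mapsto u_p(t)$ extends to a linear contraction $B$, which proves (T₁).

For any orbit $x$ and $0\le t\le t'$, nonexpansiveness gives, for large $i$,

$$\|x(t')-x_{i,l}(t'+m)\|^2\le\|x(t)-x_{i,l}(t+m)\|^2.$$

Expand both sides and pass to the limit in $i$ and then in $l$. The two squared norms of $x_{i,l}$ tend to $\kappa(0)$ and cancel. What remains is (T₂).

Finally, infinitely many $l$ satisfy $u^l(s)\in W_s$ for all $s\in\Theta$. Fix $n$ of them. There are arbitrarily large $i$ with $x_{i,l}(s)\in W_s$ for all these $l$ and $s$. This proves (T₃).

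**Claim 3** For $p,q\in P$ and $t,t',s\in\mathbb T$,

$$\langle u_p(t+s),u_q(t'+s)\rangle=\langle u_p(t),u_q(t')\rangle.\tag{8}$$

We may assume $s>0$. Let $\varepsilon>0$ and $n\ge s$. By (T₃) for $u_p$, there are an orbit $x$ in $C_R$ and times $a_1,\dots,a_n$ with gaps at least $n$ such that

$$|\langle x(a_j+t)-u_p(t),u_q(t')\rangle|<\varepsilon,\qquad|\langle x(a_j+t+s)-u_p(t+s),u_q(t'+s)\rangle|<\varepsilon.$$

The intervals $[a_j+t,a_j+t+s]$ do not overlap, and $R$ does not depend on $n$. For large $n$, Claim 1 gives an index $j$ with $\Delta_{u_q}(x;a_j+t,a_j+t+s)\le\varepsilon$. Take $m=t'-t-a_j$ in the definition of $\Delta_{u_q}$. It follows that the two sides of (8) differ by at most $3\varepsilon$.

**Claim 4** Assertion (i) holds.

By (T₃), every point $u_p(t)$ is persistent. By (8), the rule $U(s)u_p(t)=u_p(t+s)$ therefore defines an orthogonal group on $\mathcal L$ with $U(s)P=P$. Apply (T₂) to $u_p$, the orbit of $p$ and $m=0$. For $s\ge0$ we get

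$$\langle S(s)p,u_p(s)\rangle-\tfrac12\|S(s)p\|^2\ge\tfrac12\|p\|^2=\tfrac12\|u_p(s)\|^2.$$

Hence $S(s)p=u_p(s)=U(s)p$. In particular, $U$ is strongly continuous. Lemma 3 gives $S(s)=U(s)$ on $\overline{\operatorname{co}}\,P$.

Let $\mathcal L_0$ be the space of fixed vectors of $U$. Since $Z\subset P$, we have $\overline{\operatorname{co}}\,P\cap\mathcal L_0=Z$. By von Neumann's mean ergodic theorem, $\mathrm{Pr}_{\mathcal L_0}(p)$ lies in $\overline{\operatorname{co}}\,P$ for $p\in P$. So it lies in $Z$ and equals $\mathrm{Pr}_Z(p)$. Consequently $\mathcal M=\mathcal L\ominus\mathcal L_0$, and (i) follows.

**Claim 5** Assertion (ii) holds.

For an orbit $x$ in $C_R$, put $y(t)=U(-t)\mathrm{Pr}_{\mathcal L}(x(t))$. Define a continuous seminorm on $\mathcal L$ by $|y|_h=\sup_m|\langle y,U(m)h\rangle|$. For $p\in P$ we have

$$|y(b)-y(a)|_p=\Delta_{u_p}(x;a,b).$$

Choose a finite combination $\sum c_jp_j$ of points of $P$ within $\varepsilon/(4R)$ of $h$. If $|y(b)-y(a)|_h\ge\varepsilon$, then $\sum|c_j|\Delta_{u_{p_j}}(x;a,b)\ge\varepsilon/2$. By Claim 1, there are fewer than $N$ nonoverlapping intervals of this kind, where $N$ is independent of $x$.

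Put $s_0=0$. Let $s_{j+1}$ be the first $t>s_j$ with $|y(t)-y(s_j)|_h\ge\varepsilon$, or $\infty$ if there is none. This is well defined because $y$ is continuous. We obtain a partition into at most $N$ intervals $I=[s_j,s_{j+1})$. With $y_I=y(s_j)$ and $t\in I$,

$$|\langle x(t)-U(t)y_I,h\rangle|=|\langle y(t)-y(s_j),U(-t)h\rangle|\le\varepsilon.$$

**Claim 6** Assertion (iii) holds.

Let $p\in P\setminus Z$ and $h=h_p$. Then $\langle p,h\rangle=\|h\|^2>0$, so $W=\{x:\langle x,h\rangle>\frac34\|h\|^2\}$ is a weak neighborhood of $p$. Take $R$ from the persistence of $p$, and take $N$ from (ii) with $\varepsilon=\|h\|^2/4$. For each $n$, some orbit in $C_R$ visits $W$ at $Nn$ times with gaps at least $n$. One interval $I$ contains $n$ of them, say $a_1,\dots,a_n$. Then

$$\frac n2\|h\|^2\le\Big\langle y_I,\sum_{j=1}^nU(-a_j)h\Big\rangle\le R\Big(n\|h\|^2+n^2\sup_{t\ge n}|\langle U(t)h,h\rangle|\Big)^{1/2}.$$

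Letting $n\to\infty$ gives $\limsup_{t\to\infty}|\langle U(t)h,h\rangle|\ge\|h\|^4/(4R^2)$.

A weak limit of $U(t)h$ would be a fixed vector in $\mathcal M$, hence zero. So $S(t)p=\mathrm{Pr}_Z(p)+U(t)h$ does not converge weakly. Conversely, if $P=Z$, all orbits converge weakly by Lemma 2. □

**Corollary 1** *Let $T:C\to C$ be nonexpansive with a fixed point, and suppose that $\{T^kx\}$ converges weakly for every $x\in C$. Then, for every bounded set $D\subset C$ and every weakly open set $W\supset\operatorname{Fix}(T)$,*

$$\sup_{x\in D}\#\{k\ge0:T^kx\notin W\}<\infty.$$

*Proof* Theorem 1(iii) gives $P=\operatorname{Fix}(T)$. Apply Lemma 4 to the complement of $W$. □

For $t\ge0$ we have $U(t)h_p=S(t)p-\mathrm{Pr}_Z(p)$. So the restriction of $U$ to $\mathcal M$ does not depend on the choice of origin. Given weights $\beta_k\ge0$ tending to zero and times $t_k$, we say that $(\beta_k,t_k)$ *averages out* $h\in\mathcal M$ if

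$$\lim_{n\to\infty}\ \sup\Big\{\Big\|\sum_{k=n}^m\beta_kU(t_k)h\Big\|:\ m\ge n,\ \sum_{k=n}^m\beta_k\le1\Big\}=0.\tag{9}$$

The vectors $h$ satisfying (9) form a closed subspace. If $\sigma_h$ is the spectral measure of $h$, the squared norm in (9) equals

$$\sum_{j,k=n}^m\beta_j\beta_k\langle U(t_j-t_k)h,h\rangle=\int\Big|\sum_{k=n}^m\beta_ke^{\mathrm i\omega t_k}\Big|^2d\sigma_h(\omega).$$

It is unchanged when the times are translated or reflected.

**Lemma 7** *Let $S$ be a semigroup, and let $t_k\in\mathbb T_+$ increase to $\infty$. Let $\beta_k\ge0$ satisfy*

$$\sum_k\beta_k=\infty,\qquad\lim_{t\to\infty}\ \sum_{k:\ t\le t_k\le t+2}\beta_k=0,\tag{10}$$

*and suppose that $(\beta_k,t_k)$ averages out every $h\in\mathcal M$. Let $\phi:C\to\mathbb R$ be convex, lower semicontinuous and nonnegative on $Z$. Suppose that a bounded sequence $\{\xi^k\}\subset C$ and numbers $s_k\ge0$ satisfy*

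$$\|\xi^k-S(t_k-t_n)\xi^n\|^2\le c\sum_{j=n}^k\beta_j+\varepsilon_n\qquad(k\ge n),\tag{11}$$

$$s_{k+1}\le s_k-2\beta_k\big(\rho s_k+\phi(\xi^k)\big)+\nu_k,\tag{12}$$

*where $c,\rho>0$, $\varepsilon_n\to0$, $\nu_k\ge0$ and $\sum\nu_k<\infty$. Then $s_k\to0$.*

*Proof* Assume $0\in Z$ and $\{\xi^k\}\subset C_R$. Enlarge $c$ so that $\phi\ge-c$ on $C_R$. Fix $\delta>0$. The set $K=\{x\in C_R:\phi(x)\le-\delta\}$ is weakly compact and disjoint from $Z$. Hence there is $\theta>0$ with $\|x-z\|>\theta$ for all $x\in K$ and $z\in Z$. Choose $b\in(0,\frac12]$ with $2cb<\theta^2$ and $4\rho cb\le\delta$.

By (10), all large indices can be split into consecutive blocks $J_q=\{n_q,\dots,n_{q+1}-1\}$ with $b_q:=\sum_{J_q}\beta_k\in[b,2b]$. Put

$$\bar\xi_q=\frac1{b_q}\sum_{k\in J_q}\beta_k\xi^k,\qquad\bar x_q=\frac1{b_q}\sum_{k\in J_q}\beta_kS(t_k-t_{n_q})\xi^{n_q}.$$

We show that every weak cluster point $\bar x$ of $\{\bar x_q\}$ lies in $Z$.

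First, suppose that $\bar x\notin\overline{\operatorname{co}}\,P$. Then there are $h\in\mathcal H$ and $a\in\mathbb R$ with $\langle p,h\rangle<a<\langle\bar x,h\rangle$ for all $p\in P$. Apply Lemma 4 to the half-space $\{\langle\cdot,h\rangle\ge a\}$. By (10), the total weight of the terms of $\bar x_q$ lying in this half-space tends to zero. Thus $\limsup_q\langle\bar x_q,h\rangle\le a$, a contradiction.

Next, let $h\in\mathcal M$ and $\varepsilon>0$. Theorem 1(ii), applied to the orbit of $\xi^{n_q}$, gives

$$|\langle\bar x_q,h\rangle|\le\varepsilon+\frac{NR}{b}\max_{n_q\le n\le m<n_{q+1}}\Big\|\sum_{k=n}^m\beta_kU(t_{n_q}-t_k)h\Big\|,$$

with $N$ independent of $q$. The maximum tends to zero by (9). Therefore $\bar x\in\overline{\operatorname{co}}\,P\cap\mathcal M^\perp=Z$.

By (11), $\|\bar\xi_q-\bar x_q\|\le\theta$ for large $q$. If $\bar\xi_q\in K$ for infinitely many $q$, passing to weak limits gives a point of $K$ within $\theta$ of $Z$. This is impossible. By Jensen's inequality, for large $q$,

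$$\sum_{k\in J_q}\beta_k\phi(\xi^k)\ge b_q\,\phi(\bar\xi_q)\ge-\delta b_q.\tag{13}$$

Since $\phi\ge-c$ and $2cb_q\le\delta/\rho$, inequality (12) also gives, as $q\to\infty$,

$$s_l\le s_k+\delta/\rho+o(1)\qquad(n_q\le k\le l\le n_{q+1}).\tag{14}$$

Sum (12) over $J_q$, using (13) and (14) with $l=n_{q+1}$. The result is

$$(1+2\rho b_q)\Big(s_{n_{q+1}}-\frac{2\delta}\rho\Big)\le s_{n_q}-\frac{2\delta}\rho+o(1).$$

As $b_q\ge b$, it follows that $\limsup_qs_{n_q}\le2\delta/\rho$. By (14), $\limsup_ks_k\le3\delta/\rho$. Since $\delta$ is arbitrary, $s_k\to0$. □

In the next two theorems, $S$ is the flow (4) and $Z=\mathrm{Sol}(F,C)$. For the bifunction $g_p$ we take $G(x)=\{x-p\}$. It satisfies (A₁) and (A₃), with $\rho=1$ and $x^*=\mathrm{Pr}_Z(p)$.

**Theorem 2** *Assume (A₁)–(A₄). Consider a run of Algorithm 1, with $\beta_k$ and $t_k$ given by (5).*

(i) *If $(\beta_k,t_k)$ averages out every $h\in\mathcal M$, then $x^k\to x^*$ strongly.*

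(ii) *If $g=g_p$ with $p\in P$, and $x^k\to x^*$ strongly, then $(\beta_k,t_k)$ averages out $h_p$.*

*Proof* (i) Since $\{\eta_k\}$ is bounded, $\sum\beta_k=\infty$ and $t_k\to\infty$. The second sum in (10) is at most $(2+\sup_k\gamma_k)\sup_{t_k\ge t}\alpha_k$, which tends to zero. The functions $y(t)=S(t-t_n)x^n$ are uniformly bounded and have a common Lipschitz constant. Summing (6) for them gives (11) with $\xi^k=x^k$. Lemma 6(i) is (12) with $s_k=r_k^2$ and $\phi=g(x^*,\cdot)$. Lemma 7 now applies.

(ii) Assume $0\in Z$ and put $h=h_p=p-x^*$. Let $\sum_{k=n}^m\beta_k\le1$, and set

$$e=\sum_{k=n}^m\beta_kU(-t_k)h.$$

Then $\|e\|\le\|h\|$, and $x^*+e$ is a convex combination of $x^*$ and the points $U(-t_k)p\in P$. By Theorem 1(i), $y(t)=x^*+U(t)e$ is an orbit. Its Lipschitz constant is bounded independently of $n$ and $m$. As $n\to\infty$, uniformly in $m$ and in $k\ge n$,

$$\|x^k-y(t_k)\|^2=\|e\|^2+o(1),\qquad\langle x^k-p,\,x^k-y(t_k)\rangle=\langle h,U(t_k)e\rangle+o(1).$$

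Summing (6) from $n$ to $m$ therefore gives

$$2\|e\|^2=2\sum_{k=n}^m\beta_k\langle h,U(t_k)e\rangle\le o(1).$$

This is (9). □

*Remark 1* In general the numbers (5) depend on the run. Suppose that $\sup\{\|v\|:v\in F(x),\,x\in C\}<\mu$. Then $\eta_k=\mu$ for all large $k$, and Theorem 2 becomes a criterion on the parameters alone. Algorithm 1 converges strongly to the solution for every $g$ satisfying (A₁) and (A₃) if and only if $(\alpha_k\lambda_k/\mu,\ \sum_{j<k}\lambda_j/\mu)$ averages out every $h\in\mathcal M$.

We now come to the main result.

**Theorem 3** *Assume (A₂). The following statements are equivalent.*

(a) *For every $g$ satisfying (A₁) and (A₃), and all parameters satisfying (A₄), every run of Algorithm 1 converges strongly to the solution of $LKF(g,F,C)$.*

(b) *Every solution of (4) converges weakly as $t\to\infty$.*

*Both hold if $F$ is paramonotone. If (b) fails, there is $p\in C$ with the following property. For every $x^0\in C$, every $\mu>0$ and all $\lambda_k>0$ with $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$, there are $\{\alpha_k\}$ satisfying (A₄) and a run for $g_p$ that does not converge strongly to the solution.*

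*Proof* If (b) holds, then $\mathcal M=\{0\}$ by Theorem 1(iii). Theorem 2(i) gives (a).

Suppose that (b) fails. Take $p\in P\setminus Z$ and $h=h_p$. The function $\langle U(t)h,h\rangle$ is Lipschitz, and by Theorem 1(iii) it does not tend to zero. Hence there are $e\in\{h,-h\}$ and $\delta>0$ such that

$$E=\{t\ge0:\langle U(t)h,e\rangle\ge\delta\}$$

contains infinitely many disjoint intervals of one positive length.

Run the algorithm for $g_p$. The time $t_k$ is determined before $\alpha_k$ is used, so we may define recursively

$$\chi_k=\mathbf 1_E(t_k),\qquad\alpha_k=\frac{\chi_k}{1+\sum_{j\le k}\chi_j\lambda_j}.$$

By Lemma 6(ii), $\{\eta_k\}$ is bounded. So $t_k\to\infty$, while $\gamma_k\to0$. It follows that $\sum\chi_k\gamma_k=\infty$, and hence $\sum\chi_k\lambda_k=\infty$. Therefore $\alpha_k\to0$, and $\sum\alpha_k\lambda_k=\infty$ by the Abel–Dini theorem. Thus (A₄) holds. On the other hand,

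$$\Big\langle\sum_{k=n}^m\beta_kU(t_k)h,\ e\Big\rangle\ge\delta\sum_{k=n}^m\beta_k.$$

For every large $n$, we can choose $m$ so that the last sum lies in $[\frac12,1]$. So (9) fails. By Theorem 2(ii), the run does not converge strongly to the solution.

Finally, let $F$ be paramonotone. Take $p\in P$ and $z\in Z$. Choose $v^*\in F(z)$ with $\langle v^*,x-z\rangle\ge0$ for all $x\in C$. By Theorem 1(i), the orbit $y=y(t)$ of $p$ stays at a constant distance from $z$. For a.e. $t$, write $-\dot y=v+\zeta$ with $v\in F(y)$ and $\zeta\in N_C(y)$. Then

$$0=-\langle\dot y,y-z\rangle=\langle v-v^*,y-z\rangle+\langle v^*,y-z\rangle+\langle\zeta,y-z\rangle.$$

All three terms are nonnegative, so all vanish. Paramonotonicity gives $v^*\in F(y)$. Also $\langle v^*,x-y\rangle=\langle v^*,x-z\rangle\ge0$ for all $x\in C$. Thus $y(t)\in Z$ for a.e. $t$, and $p\in Z$ by continuity. Hence $P=Z$, and (b) follows from Theorem 1(iii). □

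For scheme (3), the criterion is exact for every mapping and every parameter sequence.

**Theorem 4** *Let $T:C\to C$ be nonexpansive with $Z=\operatorname{Fix}(T)\ne\emptyset$. Let $\mathcal M$ and $U$ belong to the semigroup $\{T^k\}$. Say that a sequence $\{\alpha_k\}$ as in (3) is successful if, for every contraction $f:C\to C$ and every $x^0\in C$, scheme (3) converges strongly to the unique point $x^*$ with $x^*=\mathrm{Pr}_Z(f(x^*))$.*

(i) *A sequence is successful if and only if $(\alpha_k,k)$ averages out every $h\in\mathcal M$.*

(ii) *Every sequence as in (3) is successful if and only if $\{T^kx\}$ converges weakly for every $x\in C$.*

*Both statements remain true if only constant mappings $f$ are allowed.*

*Proof* (i) Suppose that (9) holds on $\mathcal M$. Let $\tau<1$ be a Lipschitz constant of $f$, and put $r_k=\|x^k-x^*\|$. Write

$$x^{k+1}-x^*=a^k+\alpha_k\big(f(x^*)-x^*\big),\qquad\text{where }\ \|a^k\|\le\big(1-(1-\tau)\alpha_k\big)r_k.$$

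By induction, $r_k\le\max\{r_0,\|f(x^*)-x^*\|/(1-\tau)\}$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ gives

$$r_{k+1}^2\le\big(1-(1-\tau)\alpha_k\big)r_k^2-2\alpha_k\phi(x^{k+1}),\qquad\phi(x):=\langle x^*-f(x^*),x-x^*\rangle.$$

The function $\phi$ is nonnegative on $Z$. This is (12) with $s_k=r_k^2$, $\xi^k=x^{k+1}$, $\beta_k=\alpha_k$, $t_k=k$ and $\rho=(1-\tau)/2$.

Moreover, $\|\xi^k-T\xi^{k-1}\|\le c'\alpha_k$ for some constant $c'$. Hence $\|\xi^k-T^{k-n}\xi^n\|\le c'\sum_{j=n}^k\alpha_j$. The left side is also uniformly bounded, so (11) holds. Lemma 7 gives $r_k\to0$.

Conversely, let $f\equiv p\in P$ and suppose that $x^k\to x^*=\mathrm{Pr}_Z(p)$. For every orbit $y$, the same elementary inequality gives

$$\|x^{k+1}-y(k+1)\|^2\le\|x^k-y(k)\|^2-2\alpha_k\langle Tx^k-p,\ x^{k+1}-y(k+1)\rangle.$$

Let $\sum_{k=n}^m\alpha_k\le1$, and take $y(t)=x^*+U(t)e$ with $e=\sum_{k=n}^m\alpha_kU(-k-1)h_p$. As in Theorem 2(ii), $y$ is an orbit. Since $Tx^k\to x^*$, summation from $n$ to $m$ gives $2\|e\|^2\le o(1)$, uniformly in $m$. So (9) holds for every $h_p$, and hence on $\mathcal M$.

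(ii) If all orbits converge weakly, then $\mathcal M=\{0\}$ and (i) applies. Otherwise, Theorem 1(iii) gives $p\in P$, $e\in\{h_p,-h_p\}$, $\delta>0$ and integers $k_1<k_2<\cdots$ with $\langle U(k_j)h_p,e\rangle\ge\delta$. Put $\alpha_{k_j}=1/j$, and $\alpha_k=0$ for all other $k$. This sequence satisfies the conditions in (3) but violates (9).

The necessity arguments used only constant mappings $f$, which proves the last assertion. □

## 4 Examples

**Example 1** (A paramonotone mapping that is not weakly closed) Let $\mathcal H_0=\mathbb R\times\ell^2$. Let $D$ be the diagonal operator with $De_k=e_k/k$ on the standard basis of $\ell^2$. Put

$$F_0(s,y)=(s-2\|y\|,\ y+Dy).$$

This mapping is Lipschitz continuous. It is strictly monotone, because for $x=(s,y)$ and $x'=(s',y')$,

$$\langle F_0(x)-F_0(x'),x-x'\rangle\ge\big(|s-s'|-\|y-y'\|\big)^2+\langle D(y-y'),y-y'\rangle.$$

Let $J$ be any bounded skew-adjoint operator on $\mathcal H_0$, and let $\mathcal H_1$ be any Hilbert space. On $C=\mathcal H=\mathcal H_0\times\mathcal H_1$, define

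$$F(x_0,x_1)=(F_0(x_0)+Jx_0,\ 0).$$

Then $F$ is paramonotone and $\mathrm{Sol}(F,C)=\{0\}\times\mathcal H_1$.

The points $z^k=((1,e_k),0)$ converge weakly to $((1,0),0)$, which is not a solution. Yet $\langle F(z^k),z^k-z\rangle=1/k\to0$ for every solution $z$. So $F$ is not demipositive, and the cluster point property on which the proof in [2] rests (Claim 2 there) fails. The mapping is not weakly closed either, since $F_0(1,e_k)\rightharpoonup(-1,0)\ne F_0(1,0)$. Nevertheless, Theorem 3 gives strong convergence under (A₁), (A₃) and (A₄).

**Example 2** (Beyond paramonotonicity) Let $\sigma$ be a probability measure on $[1,2]$. Take $C=\mathcal H=L^2(\sigma;\mathbb C)$ as a real Hilbert space, and let $(Fx)(\omega)=\mathrm i\omega x(\omega)$. This mapping is monotone but not paramonotone, and $\mathrm{Sol}(F,C)=\{0\}$. The flow multiplies by $e^{-\mathrm i\omega t}$. Linear combinations of exponentials are dense in $L^1(\sigma)$. Hence all orbits converge weakly if and only if $\hat\sigma(t)\to0$.

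For Lebesgue measure, Algorithm 1 therefore converges strongly for all admissible parameters, although the flow preserves norms. For the middle-thirds Cantor measure on $[1,2]$,

$$|\hat\sigma(2\pi3^n)|=\prod_{j\ge1}|\cos(2\pi3^{-j})|>0\qquad\text{for all }n\ge0.$$

So the algorithm fails for some minimum-norm problem and some admissible parameters. In this case the flow has no nonconstant periodic orbit, because $\sigma$ has no atoms. Thus condition (b) of Theorem 3 cannot be replaced by the absence of periodic motions.

**Example 3** (Shifts on $\ell^2$) The forward shift $Te_k=e_{k+1}$ is not asymptotically regular, so it is neither averaged nor strongly nonexpansive. Its orbits converge weakly to zero. Hence the class of mappings in Theorem 4(ii) is strictly larger than the classes treated in [8, 23, 24] in Hilbert space.

For the backward shift, all orbits converge to zero in norm, but the orbit of $e_n$ has $n$ points on the unit sphere. So weakly open sets cannot be replaced by norm open sets in Corollary 1.
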